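# Reduction of Polynomial Programs to Bilinear Programs below the Covering Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reducing a polynomial program to a bilinear one by substituting new variables for products takes at least $\kappa$ additional variables, where $\kappa$ is the edge-edge covering number of Hansen and Jaumard. We study how far this number can be lowered by *structural* reductions. These are arbitrary systems of bilinear equations and inequalities which represent each term exactly on a set with nonempty interior. There are cubic programs for which $\kappa^{6/7}$ additional variables suffice. There are also multilinear programs of growing degree, in which no two terms share more than one variable, for which $O(\kappa^{2/3}\log\kappa)$ suffice. Conversely, every structural reduction has at least a constant times $\kappa^{2/3}$ additional variables if the degree is bounded. The same holds up to a polylogarithmic factor, in any degree, if the overlap between terms is bounded. The exponent $2/3$ is thus exact for programs of bounded overlap. In contrast, no structural reduction improves the bounds of Hansen and Jaumard for quadratic programs or for complicating variables.

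**Key words.** Polynomial program, bilinear program, reduction, additional variables, lower bound.

## 1. Introduction

A *polynomial program* in $n$ variables has the form

$$
\text{Problem } (P)\ \begin{cases}\min \sum_{a\in\mathcal A} c^0_a x^a\\ \text{subject to:}\\ \sum_{a\in\mathcal A} c^k_a x^a\le 0\quad k=1,2,\dots,m\\ x\in\Omega,\end{cases}
$$

where $\mathcal A\subset\mathbb N^n$ is finite and $x^a=\prod_j x_j^{a_j}$. We assume throughout that $\Omega\subseteq\mathbb R^n$ has nonempty interior. The monomials $x^a$ are the *terms* of $(P)$ and $\mathcal A$ is its *structure*.

Hansen and Jaumard [10] study reductions of $(P)$ to a bilinear program which depend only on the structure. For quadratic programs they find the least numbers of additional and of complicating variables attainable by duplication. For higher degrees they substitute new variables for products. Their Proposition 3 bounds the number of additional variables from below by means of a covering number $\kappa$, which counts the pairs of variables that have to be multiplied together. They leave the search for optimal reductions open.

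Substitution of products has remained the standard method. Dalkiran and Ghalami [5] and González-Rodríguez and Naoum-Sawaya [8] compare several schemes for it. Raghunathan, Cardonha, Bergman and Nohra [14] compute substitutions of minimum size and show that this is NP-hard for cubic programs. Anthony, Boros, Crama and Gruber [2] use related covers, and prove worst-case bounds, for unconstrained problems in 0–1 variables.

A bilinear constraint can do more than name a product. It can contain sums which later cancel, or define a variable implicitly. In this paper we allow all such constraints, and require only that each term become a bilinear function of the old and new variables. Let $r$ be the number of additional variables. The results are as follows.

(i) The bounds of [10] for quadratic programs, for a single product of distinct variables and for complicating variables remain valid (Section 2).

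(ii) The covering bound fails by a polynomial factor. Some cubic programs admit $r\le\kappa^{6/7}$, and some multilinear programs of overlap 1 admit $r=O(\kappa^{2/3}\log\kappa)$ (Section 3).

(iii) For every program of overlap $\lambda$ with $\kappa\ge2$,

$$
r\ \ge\ c\,\frac{\kappa^{2/3}}{(\lambda\log\kappa)^{10/3}},
$$

where $c>0$ is an absolute constant. For bounded degree the logarithm can be removed (Section 4).

The overlap is defined in Section 2. It never exceeds the degree, and it equals 1 for multilinear programs in which no two terms share more than one variable. By (ii) and (iii), the covering bound survives for programs of bounded overlap exactly to the power $2/3$.

The constructions adapt known techniques from complexity theory. Theorem 2 uses the splitting of a polynomial between two points that underlies the communication protocols of Babai, Gál, Kimmel and Lokam [3] and Ambainis and Lokam [1], in the interpolation form of Woodruff and Yekhanin [18]. Proposition 1 uses a random construction of Pudlák, Rödl and Sgall [13]. Theorem 3 is a multiplicative version of the separations between linear circuits with and without cancellation, see Gashkov and Sergeev [7], Jukna and Sergeev [11], and Boyar and Find [4].

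The lower bounds use the truncation of Taylor series of Strassen [17] and a sampling argument in the spirit of Katz and Trevisan [12]. They also use the counting of products of Shoup and Smolensky [16], which Raz [15] applies to particular families of monomials with small intersections. Here the family of terms is arbitrary, and the constraints may be implicit and degenerate. To our knowledge, neither the polynomial gap for bilinear reductions nor a lower bound in terms of $\kappa$ for general structural reductions has appeared before.

## 2. Structural Reductions

Given a partition of the variables into two *blocks*, a polynomial is *bilinear* if it is affine in each block when the other is fixed. A *structural reduction* of $(P)$ consists of additional variables $y\in\mathbb R^r$, a partition of $(x,y)$ into two blocks, a finite system of bilinear equations and inequalities, and bilinear polynomials $b_a$ $(a\in\mathcal A)$ such that:

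- every $x\in\Omega$ extends to a solution $(x,y)$ of the system;
- $b_a(x,y)=x^a$ for all $a\in\mathcal A$ at every solution with $x\in\Omega$.

Adding the system to $(P)$ and replacing each $x^a$ by $b_a$ gives an equivalent bilinear program, whatever the coefficients and the number of constraints. The variables of the smaller block are *complicating*. A system which is only quadratic becomes bilinear when all variables are duplicated, which changes $r$ into $n+2r$.

Let $E_a=\{j: a_j>0\}$. The *co-occurrence graph* $G$ on $\{1,\dots,n\}$ joins two indices if they belong to a common $E_a$, and has a loop at $j$ if some $a_j\ge 2$. Let $t$ be the number of loops. A *stable* set contains no edge and no loop. We write $\alpha(G)$ for the largest size of a stable set and $\alpha_2(G)$ for the largest size of a union of two stable sets.

A graph $C$ *covers* the term $x^a$ if $E_a$ induces in $C$ a subgraph with at most two connected components. The *covering number* $\kappa$ is the least number of edges of a graph covering all terms. This is the size of a minimum edge-edge covering in [10].

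If each additional variable is a copy of an earlier variable or a product of two earlier ones, then $r\ge\kappa$. Indeed, one edge per product keeps the support of every variable connected. Proposition 3 of [10] states the bound $t+\kappa$. The two numbers cannot always be added, as Example 4 of [10] has $t+\kappa=4$ and $r=3$. This affects only a factor of 2, and $t=0$ in all our constructions.

The *overlap* of $(P)$ is the least integer $\lambda\ge1$ such that

$$
\sum_{j\in E_a}a'_j\le\lambda\qquad\text{for all distinct } a,a'\in\mathcal A .
$$

If $\lambda=1$, no edge serves two terms, so $\kappa=\sum_a\max\{|E_a|-2,0\}$.

We use three standard facts on semialgebraic sets, see van den Dries [6], Chapters 3, 6 and 7.

- (F1) A point can be selected semialgebraically from each member of a semialgebraic family of nonempty sets.
- (F2) Given finitely many semialgebraic sets and maps, there is a finite cylindrical cell decomposition, compatible with the sets, such that the maps are of class $C^3$ on each cell. In particular, a semialgebraic set without interior is nowhere dense.
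- (F3) A real semialgebraic function of $\varepsilon>0$ has a limit in $[-\infty,\infty]$ as $\varepsilon\to0$.

LEMMA 1. *For any structural reduction there are an open ball $U\subseteq\Omega$ on which no coordinate vanishes, a semialgebraic $C^3$ map $\eta:U\to\mathbb R^r$, a number $\delta>0$ and finitely many bilinear polynomials $g_i$ with the following properties. All $g_i(x,\eta(x))$ vanish on $U$. Moreover, $b_a(x,y)=x^a$ for all $a$ whenever $x\in U$, $|y-\eta(x)|<\delta$ and all $g_i(x,y)$ vanish.*

*Proof.* Start with a ball in $\Omega$ on which no coordinate vanishes, and select a solution $(x,\eta(x))$ by (F1). By (F2), on a smaller ball $\eta$ is $C^3$ and each constraint function has constant sign along its graph. Let the $g_i$ be those which vanish there. The other constraints are inequalities satisfied strictly. After shrinking the ball again, they hold for $|y-\eta(x)|<\delta$. ∎

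THEOREM 1. *Every structural reduction of $(P)$ has at least $n-\alpha_2(G)$ additional variables and at least $n-\alpha(G)$ complicating variables. The second bound is attained for every $(P)$.*

*Proof.* Fix $x^0\in U$ and let $z^0=(x^0,\eta(x^0))$. The tangent space $T$ to the graph of $\eta$ at $z^0$ has dimension $n$ and projects injectively to the $x$-coordinates. Let the blocks have $n_1$ and $n_2$ variables, and let $T_i$ consist of the vectors of $T$ which vanish on block $i$. Then $\dim T_i\ge n-n_i$ and $T_1\cap T_2=\{0\}$.

Take $w\in T_i$, with $x$-part $\xi$. Every bilinear polynomial is affine on the line $z^0+\theta w$. The constraint functions of Lemma 1 have value and derivative zero at $\theta=0$, so they vanish on this line. Hence $(x^0+\theta\xi)^a=b_a(z^0+\theta w)$ for small $\theta$. The left-hand side has degree $\sum_{j:\xi_j\ne0}a_j$ in $\theta$, which must therefore be at most 1. So the support of $\xi$ is stable.

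Taking $w$ generic in $T_i$ gives one stable set $S_i$ which supports the $x$-parts of all vectors of $T_i$. Thus $n-n_i\le|S_i|\le\alpha(G)$ and

$$
n-r=(n-n_1)+(n-n_2)\le\dim(T_1\oplus T_2)\le|S_1\cup S_2|\le\alpha_2(G).
$$

For attainment, let $S$ be a maximum stable set. Each term has degree at most 1 in the variables of $S$. Start from its factor in $S$, or from 1 if there is none, and multiply by the other factors one at a time. Name each partial product by a new variable and place it in the block of $S$. The other block has $n-\alpha(G)$ variables. ∎

Thus Theorems 1, 2 and 3 of [10] hold for all structural reductions. So does its Proposition 1, which is the case of a complete graph $G$. We also obtain $r\ge t$, and $\kappa=0$ whenever $r=0$.

## 3. Shorter Reductions

We now show that the covering bound behaves differently. All reductions of this section are valid on $\mathbb R^n$ and use only equations.

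### 3.1. CUBIC PROGRAMS

THEOREM 2. *There are multilinear cubic programs of overlap 1, with arbitrarily large $\kappa$, which have structural reductions with at most $\kappa^{6/7}$ additional variables.*

*Proof.* Let $h\ge1$ and $m=8h$. Take a variable $x_u$ for each $u\in\{0,1\}^m$, and a variable $v_S$ for each $S\subseteq\{1,\dots,m\}$ with $|S|=2h+1$. The terms are the products $x_ux_{u'}v_S$ such that $u$ and $u'$ differ exactly on $S$. Any two factors of a term determine the third. So $\lambda=1$ and $\kappa=2^{m-1}\binom m{2h+1}$.

Consider the polynomial $A(\zeta)=\sum_S v_S\prod_{i\in S}\zeta_i$. For $T\subseteq\{1,\dots,m\}$, let $\partial_TA$ be its derivative with respect to the $\zeta_i$, $i\in T$. Each $\partial_TA(u)$ is a linear form in $v$. Introduce the additional variables

$$
y_{u,T}=x_u\,\partial_TA(u),\qquad u\in\{0,1\}^m,\quad |T|\le h .
$$

These equations are bilinear for the blocks $x$ and $(v,y)$.

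Let $u$ and $u'$ differ exactly on $S$, and put $\varphi(\theta)=A(u+\theta(u'-u))$. This polynomial has degree at most $2h+1$, and its coefficient of $\theta^{2h+1}$ is $A(u'-u)=\pm v_S$. By Hermite interpolation, that coefficient is a fixed linear combination of the derivatives of $\varphi$ of orders $0,\dots,h$ at 0 and at 1. As $A$ is multilinear, there are constants $\beta_T,\beta'_T$, depending on $u$ and $u'$, with

$$
v_S=\sum_{|T|\le h}\bigl(\beta_T\,\partial_TA(u)+\beta'_T\,\partial_TA(u')\bigr).
$$

Multiplying by $x_ux_{u'}$ gives the bilinear expression

$$
x_ux_{u'}v_S=\sum_{|T|\le h}\bigl(\beta_T\,x_{u'}y_{u,T}+\beta'_T\,x_uy_{u',T}\bigr).
$$

With $H$ the binary entropy function, the usual binomial estimates give

$$
r\le2^{(1+H(1/8))m}\le2^{1.544m},\qquad \kappa\ge\frac{2^{(1+H(1/4))m}}{2m+2}\ge\frac{2^{1.811m}}{2m+2}.
$$

Since $1.544<\frac67\cdot1.811$, the result follows for large $h$. ∎

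EXAMPLE 1. The same identity with $m=2$ and $h=0$ already saves a variable. The terms

$$
x_0x_1v_1,\qquad x_0x_2v_2,\qquad x_1x_3v_2,\qquad x_2x_3v_1
$$

have $\kappa=4$. With the three additional variables $y_1=x_1v_1$, $y_2=x_2v_2$ and $y_3=x_3(v_1+v_2)$, they become

$$
x_0y_1,\qquad x_0y_2,\qquad x_1y_3-x_3y_1,\qquad x_2y_3-x_3y_2 .
$$

A saving by an unbounded factor requires no algebraic pattern. For instance, the next result applies to the terms given by any Steiner triple system, for which $\kappa=n(n-1)/6$.

PROPOSITION 1. *All multilinear cubic programs of overlap 1 in $n$ variables have structural reductions with $o(n^2)$ additional variables, uniformly as $n\to\infty$.*

*Proof.* Fix $0<p<1$, and form a set $D$ by including each ordered pair of indices independently with probability $p$. For fixed $i$, the terms $x_ix_jx_k$ with $i<j<k$ have distinct indices $j$ and distinct indices $k=k(j)$. Join two such indices $j,j'$ if $(k(j),j')$ and $(k(j'),j)$ both belong to $D$. This gives a graph on at most $n$ vertices with independent edges of probability $p^2$. With probability $1-o(1)$ it can be partitioned into $O(n/\log n)$ cliques (Grimmett and McDiarmid [9]). So a minimum clique partition has expected size $o(n)$.

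Introduce $y_{kj}=x_kx_j$ for $(k,j)\in D$, and $y'_{iK}=x_i\sum_{j\in K}x_j$ for each clique $K$ of the partition for $i$. If $j\in K$ and $k=k(j)$, then

$$
x_ix_jx_k=x_ky'_{iK}-x_i\sum_{j'\in K\setminus\{j\}}y_{kj'} .
$$

One copy of each $x_j$ makes the definitions and the quadratic terms bilinear. The expected number of additional variables is at most $pn^2+o(n^2)$, and $p$ is arbitrary. ∎

### 3.2. PROGRAMS OF HIGHER DEGREE

THEOREM 3. *Let $q=3^m$. Consider the program with a variable for each point of the plane $\mathbb F_q^2$ and, as terms, the products of the variables on each non-vertical line. It has overlap 1 and $\kappa=q^2(q-2)$. It has a structural reduction with $O(q^2\log q)=O(\kappa^{2/3}\log\kappa)$ additional variables.*

*Proof.* There are $q^2$ such lines, each has $q$ points, and two of them meet in at most one point. This gives $\lambda$ and $\kappa$.

Let us first assume that all variables are nonzero. Write the multiplicative group $\Gamma$ of nonzero reals additively. The variables then form a function $f:\mathbb F_q^2\to\Gamma$, and the terms are its sums along lines.

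Let $\omega$ be a primitive cube root of unity. The group $\Gamma\oplus\Gamma\omega$ is a module over $\mathbb Z[\omega]$, with $\omega(g+g'\omega)=-g'+(g-g')\omega$. Put $\psi(c)=\omega^{\operatorname{Tr}c}$, where $\operatorname{Tr}$ is the trace from $\mathbb F_q$ to $\mathbb F_3$, and define

$$
\hat f(c',c)=\sum_{s,s'}\psi(c's+cs')f(s,s').
$$

The sum $\sum_c\psi(cs)$ equals $q$ for $s=0$ and 0 otherwise. Hence, for all $\mu,\nu\in\mathbb F_q$,

$$
\sum_c\psi(-c\nu)\,\hat f(-c\mu,c)=q\sum_sf(s,\mu s+\nu).\tag{1}
$$

In dual bases for the trace form, $\hat f$ is obtained by $2m$ rounds of three-point Fourier transforms. For each $\mu$, the left-hand sides of (1) are obtained by $m$ such rounds on $q$ values. Altogether this takes $O(mq^2)$ additions and subtractions in $\Gamma$. Each line sum then follows by $m$ divisions by 3, which are unique in $\Gamma$.

In multiplicative notation, these operations define a new variable $y$ from earlier nonzero quantities $y',y''$ by

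$$
y=y'y'',\qquad\text{or}\qquad yy''=y',\qquad\text{or}\qquad \tilde y=y^2,\ \ \tilde yy=y' .
$$

Each of these quadratic systems has exactly one real solution, and it is nonzero.

We now allow zeros. For an affine expression $\ell$, the equations $\beta\ell=0$ and $w\ell=1-\beta$ in new variables $\beta,w$ are always solvable. They force $\beta=1$ if $\ell=0$ and $\beta=0$ otherwise. Let $\beta_j$ be this indicator for $\ell=x_j$, and apply the construction above to the nonzero variables $x'_j=x_j+\beta_j$. For each line $E$, let $\gamma_E$ be the indicator for $\ell=\sum_{j\in E}\beta_j$. Then

$$
\prod_{j\in E}x_j=\gamma_E\prod_{j\in E}x'_j ,
$$

and the right-hand side is a product of two variables already introduced. These steps add $O(q^2)$ variables. Duplicating all variables makes the system bilinear. ∎

## 4. Lower Bounds

Throughout this section we fix a structural reduction with $r$ additional variables. By Theorem 1 we may assume $r\ge1$. Constants implied by $O(\cdot)$ are absolute.

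### 4.1. TERMS WITH FEW VARIABLES

Call a family of cubic forms *$R$-generated* if there is a space $Q$ of quadratic forms, of dimension at most $R$, such that each member of the family is a sum of products of a linear form and an element of $Q$. We denote the space of such sums by $LQ$. Limits of families are taken coefficient by coefficient.

LEMMA 2. *There is a point $x^0$ with no zero coordinate such that the family of homogeneous cubic parts of the polynomials $\xi\mapsto(x^0+\xi)^a$, $a\in\mathcal A$, is a limit of $(2r+1)$-generated families.*

*Proof.* The equations of Lemma 1 may be degenerate, so we approximate them by nonsingular ones. The ball $U$ will be shrunk finitely many times.

*Step 1: reduction to $r+1$ equations.* Regard the $g_i$ as polynomials in $y$ over the field $\mathbb R(x)$, and let $Z$ be their zero set over its algebraic closure. Choose real linear combinations $p_1,\dots,p_{r+1}$ of the $g_i$ successively, so that every irreducible component of $\{p_1=\dots=p_l=0\}$ not contained in $Z$ has dimension at most $r-l$. This is possible because there are finitely many such components, and the combinations vanishing on one of them form a proper subspace.

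For $l=r+1$ no such component remains. By the Nullstellensatz, a power of each $g_i$ lies in the ideal generated by the $p_l$ in $\mathbb R(x)[y]$. Shrink $U$ to avoid the zeros of the denominators involved. Then the $p_l$ and the $g_i$ have the same zeros above $U$.

*Step 2: a nonsingular system.* Shrink $U$ so that $\eta(U)$ lies in a ball $B$ of radius $\delta/5$. For $o\in B$, $x\in U$ and $\varepsilon>0$, minimize

$$
|y-o|^2+\varepsilon^{-1}\sum_lp_l(x,y)^2
$$

over $y\in\mathbb R^r$. The minimum exists, and comparison with $\eta(x)$ shows that it is at most $(2\delta/5)^2$. So every minimizer satisfies

$$
|y-\eta(x)|\le4\delta/5,\qquad\sum_lp_l(x,y)^2\le\varepsilon\delta^2,\tag{2}
$$

as well as the stationarity condition

$$
\Phi_{x,\varepsilon}(y):=y+\varepsilon^{-1}\sum_lp_l\nabla_yp_l=o .
$$

By the theorems of Sard and Fubini, we can fix $o\in B$ such that the semialgebraic set of pairs $(x,\varepsilon)$ for which $o$ is a critical value of $\Phi_{x,\varepsilon}$ has measure zero. Select a minimizer $y(x,\varepsilon)$ by (F1). Apply (F2) with $\varepsilon$ as last coordinate, and consider the lowest cell in $\varepsilon>0$ above an open cell of $U$. After shrinking $U$, we obtain a set $U\times(0,\varepsilon_0)$ on which $y(x,\varepsilon)$ is $C^3$ and $o$ is a regular value.

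Put $\mu_l=p_l/\varepsilon$. For fixed $\varepsilon$, the vector $w=(y,\mu)$ is a $C^3$ function of $x$ satisfying the $2r+1$ quadratic equations

$$
\varepsilon\mu_l-p_l(x,y)=0,\qquad y-o+\sum_l\mu_l\nabla_yp_l(x,y)=0.\tag{3}
$$

Their Jacobian with respect to $w$ is nonsingular, because the Schur complement of the block $\varepsilon I$ is the derivative of $\Phi_{x,\varepsilon}$.

At any $x^0\in U$, let $w^{(k)}(\xi)$ be the part of degree $k$ of the Taylor expansion of $w$. Let $Q$ be spanned by the $2r+1$ coordinates of $w^{(2)}$. For any polynomial $g(x,w)$ of degree at most 2, the cubic Taylor part of $g(x,w(x))$ at $x^0$ equals $\nabla_wg\cdot w^{(3)}$ modulo $LQ$. Applied to (3), this shows that all coordinates of $w^{(3)}$ lie in $LQ$. Applied next to $b_a$, it shows that the cubic Taylor parts of the functions $b_a(x,y(x,\varepsilon))$ lie in $LQ$.

*Step 3: passage to the limit.* By (2) and Lemma 1, each function $b_a(x,y(x,\varepsilon))-x^a$ tends to 0 pointwise on $U$ as $\varepsilon\to0$. It remains to find a point at which the third derivatives of all these functions tend to 0.

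Let $f(x,\varepsilon)$ be any semialgebraic $C^1$ function tending pointwise to 0. We claim that the semialgebraic set of $x$ at which $\partial f/\partial x_j$ does not tend to 0 has no interior. By (F3) and (F1), there is on this set a semialgebraic function $\gamma(x)>0$ with $|\partial f/\partial x_j|\ge\gamma(x)$ for $0<\varepsilon<\gamma(x)$. If the set had interior, (F2) would give a ball on which $\gamma\ge\gamma_0>0$. For two points $x,x'$ of this ball differing only in coordinate $j$, the mean value theorem would give

$$
|f(x,\varepsilon)-f(x',\varepsilon)|\ge\gamma_0|x-x'|
$$

for all small $\varepsilon$. This contradicts pointwise convergence and proves the claim.

Applying the claim finitely many times, and shrinking $U$ each time, gives convergence of all derivatives of order at most 3. ∎

From now on let $R=3(2r+1)$.

LEMMA 3. *Let $X,Y,Z$ be disjoint sets of indices. Suppose that each of $M$ terms has exactly one index in each of these sets, and that any two of the $M$ triples so obtained share at most one index. Then:*

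(a) *no index belongs to more than $2R$ triples;*

(b) $M\le12R\lceil\sqrt{6R}\,\rceil$.

*Proof.* In each cubic form, keep only the monomials $\xi_i\xi_j\xi_k$ with $i\in X$, $j\in Y$, $k\in Z$. For each of the $M$ terms, this turns the form of Lemma 2 into a nonzero multiple of the monomial of its triple. It turns a $(2r+1)$-generated family into an $R$-generated one, since each generator can be replaced by its $XY$, $XZ$ and $YZ$ parts. So the $M$ monomials of the triples are a limit of $R$-generated families.

(a) Let $i$ belong to $\Delta$ triples. We may assume $n>R$, as $\Delta\le n$. Consider a family with generators $f_1,\dots,f_R$, and choose a subspace of $\mathbb R^n$ of codimension $R$ on which all the linear forms $\partial f_l/\partial\xi_i$ vanish. On this subspace, the derivative with respect to $\xi_i$ of any member of the family is a constant linear combination of the $f_l$. So the restricted derivatives span a space of dimension at most $R$.

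By compactness of the set of orthonormal frames, the same holds for the limit family on some subspace of codimension $R$. The nonzero derivatives of the limit family are $\Delta$ products $\xi_j\xi_k$ of disjoint pairs. Some $n-R$ of the coordinates are independent on the subspace. At least $\Delta-R$ of the products involve only these coordinates, and so remain linearly independent. Hence $\Delta-R\le R$.

(b) Let $s=\lceil\sqrt{6R}\,\rceil$. Take $s$ new variables for each of $X,Y,Z$, and replace each $\xi_j$, independently and uniformly, by one of the new variables of its set. Set all other $\xi_j$ to zero. After this substitution an $R$-generated family spans a space of dimension at most $3sR$, and so does a limit of such families. The $M$ monomials therefore have at most $3sR$ distinct images.

By the Cauchy–Schwarz inequality, at least $M^2/(3sR)$ ordered pairs of triples have equal images. Two triples sharing one index have equal images with probability $s^{-2}$, and by (a) there are at most $6RM$ such ordered pairs. For disjoint triples the probability is $s^{-3}$. Taking expectations,

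$$
\frac{M^2}{3sR}\le M+\frac{6RM}{s^2}+\frac{M^2}{s^3}\le2M+\frac{M^2}{6sR}.
$$

Hence $M\le12sR$. ∎

THEOREM 4. *If each term of $(P)$ has at most $d$ distinct variables, then every structural reduction with $r$ additional variables satisfies*

$$
t+\kappa=O(d^5r^{3/2}).
$$

*Proof.* We know that $t\le r$. Start with a graph $C$ without edges. While some $E_a$ contains three pairwise non-adjacent vertices, record the term and this triple, and add all pairs of $E_a$ to $C$. The final graph covers every term. If $M$ terms were recorded, then $\kappa\le d^2M/2$. Any two recorded triples share at most one index.

Place each index independently in $X$, $Y$ or $Z$ with probability $1/(6d)$ each, and otherwise in none of them. With probability at least $\frac12(6d)^{-3}$, a given recorded term has one index of its triple in each set and no other index in $X\cup Y\cup Z$. For some outcome this happens for at least $\frac12(6d)^{-3}M$ terms. Lemma 3(b) then gives $M=O(d^3r^{3/2})$. ∎

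### 4.2. TERMS WITH MANY VARIABLES

Theorem 4 gives no information on the programs of Theorem 3, whose terms have about $\kappa^{1/3}$ variables. For long terms we show that a random product of many of them almost always determines its factors. A short reduction does not leave room for so many distinct products.

THEOREM 5. *If $(P)$ has overlap $\lambda$, then, whatever its degree, every structural reduction with $r$ additional variables satisfies*

$$
t+\kappa=O\bigl((\lambda\log(r+2))^5\,r^{3/2}\bigr).
$$

*Proof.* By Theorem 1 there is a set $W$ of at most $r$ indices whose complement is the union of two disjoint stable sets $S_1$ and $S_2$. Put $F_a=E_a\cap W$, so that $|E_a|\le|F_a|+2$. Let $\Lambda=\ln(r+2)$ and $d_0=100\lambda\Lambda$, and call a term *long* if $|F_a|\ge d_0$.

The given reduction is also a reduction for any subset of the terms. By Theorem 4, the terms which are not long can be covered with $O(d_0^5r^{3/2})$ edges. As $t\le r$, it remains to cover the long terms.

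*Step 1: counting products.* Fix the variables outside $W$ at the coordinates of a point of $U$. Each term becomes a nonzero multiple of the monomial with exponent vector $a|_W$. On an open set, it is also a polynomial of degree at most 2 in at most $2r$ functions, namely the $x_j$ with $j\in W$ and the coordinates of $\eta$. A product of $h$ terms is then a polynomial of degree at most $2h$ in these functions. Distinct monomials are linearly independent on an open set. Therefore

$$
\text{sums of $h$ vectors } a|_W \text{ take at most } \binom{2r+2h}{2h}\text{ values.}\tag{4}
$$

Long terms have distinct vectors $a|_W$, since $|F_a|>\lambda$. By (4) with $h=1$, there are at most $2(r+2)^2$ of them.

Divide the long terms into $O(\Lambda)$ classes according to $d\le|F_a|<2d$, for $d=d_0,2d_0,4d_0,\dots$. It suffices to cover each class with $O(\lambda^2\Lambda r^{3/2})$ edges. Fix one class.

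*Step 2: removing frequent variables.* Suppose that an index $i\in W$ belongs to more than a fraction $r^{-1/2}$ of the remaining terms of the class. Join $i$ to all other indices of $W$.

Among the remaining terms which contain $i$ and meet both $S_1$ and $S_2$, choose a maximal collection whose pairs of indices outside $W$ are disjoint. By Lemma 3(a) with $X=\{i\}$, $Y=S_1$ and $Z=S_2$, it has at most $2R$ members. Join $i$ to both indices of each of these pairs.

By maximality, each remaining term containing $i$ now has at most one other index not adjacent to $i$, so it is covered. Discard these terms and repeat. Each round uses $O(r)$ edges and there are $O(\Lambda\sqrt r)$ rounds, for a total of $O(\Lambda r^{3/2})$ edges.

Let $M$ terms remain at the end, and assume $M>0$. Each index of $W$ belongs to at most $M/\sqrt r$ of them. Counting incidences gives $dM\le r\cdot M/\sqrt r$, that is, $d\le\sqrt r$. Covering these terms separately takes at most $2dM$ edges, so it suffices to show that

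$$
dM=O(\lambda^2\Lambda r^{3/2}).\tag{5}
$$

This is clear if $M\le r$. Assume $M>r$.

*Step 3: recovering the factors of a random product.* Put

$$
\tau=\frac{d\sqrt r}{100\lambda^2\Lambda},\qquad p=\frac\tau M .
$$

From $d_0\le d\le\sqrt r$ we get $100\le\tau\le r/100$, and so $p<1$. Form a set $\mathcal S$ by choosing each of the $M$ terms independently with probability $p$, and let $\sigma=\sum_{a\in\mathcal S}a|_W$. For each of the $M$ terms, let

$$
\nu_a=\sum_{a'\in\mathcal S\setminus\{a\}}\ \sum_{j\in F_a}a'_j .
$$

Then $\sum_{j\in F_a}\sigma_j$ equals $\nu_a$ if $a\notin\mathcal S$, and is at least $\nu_a+d$ if $a\in\mathcal S$.

The variable $\nu_a$ is a sum of independent variables with values in $[0,\lambda]$. At most $2dM/\sqrt r$ of them are not identically zero. Thus

$$
\operatorname{Var}\nu_a\le p\lambda^2\,\frac{2dM}{\sqrt r}=\frac{2d^2}{100\Lambda}.
$$

Since $\lambda\le d/(100\Lambda)$, Bernstein's inequality gives

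$$
\Pr\bigl(|\nu_a-\mathbb E\nu_a|\ge d/2\bigr)\le2\exp\Bigl(-\frac{d^2/4}{2\operatorname{Var}\nu_a+\lambda d/3}\Bigr)\le2e^{-5\Lambda}.
$$

Call $\mathcal S$ *good* if $|\nu_a-\mathbb E\nu_a|<d/2$ for all $M$ terms. As $M\le2(r+2)^2$, this has probability at least $3/4$. For a good set,

$$
a\in\mathcal S\iff\sum_{j\in F_a}\sigma_j>\mathbb E\nu_a+d/2 .
$$

So distinct good sets have distinct sums $\sigma$.

*Step 4: comparison of the two counts.* By Chebyshev's inequality, $\tau/2\le|\mathcal S|\le3\tau/2$ with probability at least $3/4$. Hence there is an integer $h$ in this range such that $\mathcal S$ is good and has size $h$ with probability at least

$$
\frac1{2(\tau+1)}\ge\frac1{4h+2}\ge2^{-h}.
$$

Each set of size $h$ has probability at most $p^h$, so there are at least $(2p)^{-h}$ good sets of this size. By (4), and since $\tau/2\le h\le r$,

$$
\Bigl(\frac M{2\tau}\Bigr)^h\le\binom{2r+2h}{2h}\le\Bigl(\frac{e(r+h)}h\Bigr)^{2h}\le\Bigl(\frac{4er}\tau\Bigr)^{2h}.
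$$

Therefore $M\tau\le32e^2r^2$. Substituting the value of $\tau$ gives (5). ∎

The bound (iii) of the Introduction follows, since either $r>\kappa$ or $\log(r+2)\le2\log\kappa$. Combining it with Theorem 3 gives the exact exponent.

COROLLARY 1. *Fix $\lambda\ge1$. As $\kappa\to\infty$, every structural reduction of a program of overlap at most $\lambda$ has at least $\kappa^{2/3-o(1)}$ additional variables. The exponent $2/3$ cannot be increased, even for multilinear programs of overlap 1.*

Two cases remain open. For cubic programs, Theorems 2 and 4 place the best exponent between $2/3$ and $6/7$, but do not determine it. For programs whose terms are both long and heavily overlapping, we do not know whether the dependence on $\lambda$ in Theorem 5 can be removed. Finally, the lower bounds concern structural reductions on sets with nonempty interior. They do not apply to reductions which exploit the values of the coefficients, or which are valid only at 0–1 points.
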